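# A short proof of the stability criteria for the multicriteria combinatorial median location problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Emelichev, Karelkina and Nikulin characterized the Pareto optima and the lexicographic optima of the multicriteria median location problem that remain optimal under all small perturbations of the costs. We prove both criteria at full strength by one short argument. It uses a single perturbation, a uniform surcharge on the facilities of the given optimum, and needs no case analysis of the competing solutions. It also shows that an optimum is stable exactly when it survives some positive surcharge.

**Keywords:** median problem, multicriteria problem, Pareto optimum, lexicographic optimum, solution stability, uniform surcharge.

## 1. Introduction

The costs in a location model are seldom known exactly, so it matters whether an optimal choice of facilities stays optimal when they change slightly. For the multicriteria median problem, Emelichev, Karelkina and Nikulin [1] answered this question with two criteria, one for Pareto optima and one for lexicographic optima. Related work treats the same problem [2], the center problem [3], and general classes of partial criteria [4].

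In [1] the two criteria are proved separately, with the help of eight auxiliary properties. Necessity uses a perturbation tailored to a violated inclusion. Sufficiency divides the competing solutions into two classes in the Pareto case and three in the lexicographic case. It relies on a local comparison of perturbed objective values (Property 5 there), whose proof is not written out.

We replace this scheme by one argument built on a weaker-looking condition: a solution that is no worse than the optimum $t^0$ in the relevant criteria must serve its clients only from facilities of $t^0$. The condition is necessary because otherwise that solution escapes part of a surcharge on $t^0$. It is sufficient because it certifies optimality and persists under small perturbations. No external result is used. Our comparison is with the proof in [1]; we have not examined the full texts of [2–4].

The ingredients have precedents. For one client, the condition is equivalent to item (iii) of Corollaries 5 and 6 in [1], which are attributed there to [5–7]. Testing a solution by making its own elements expensive is a standard device for linear problems with interval data (see, e.g., [8]). The persistence of strict inequalities is used in [1] as well. Our contribution is to combine these ideas into one proof for any number of clients and both optimality principles.

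## 2. Basic definitions and notations

We keep the notation of [1]. Write $N_m=\{1,\dots,m\}$. Facilities, clients and criteria are indexed by $i\in N_m$, $j\in N_n$ and $k\in N_s$. The feasible solutions form an arbitrary family $T$ of nonempty subsets of $N_m$, with $|T|\ge2$. For a cost matrix $A=(a_{ijk})\in\mathbf R^{m\times n\times s}$ and $t\in T$, put

$$f_k(t,A)=\sum_{j\in N_n}\min_{i\in t}a_{ijk},\qquad N_{jk}(t,A)=\operatorname{Arg\,min}\{a_{ijk}: i\in t\}.$$

All criteria are minimized. We call the elements of $N_{jk}(t,A)$ *nearest* facilities.

A solution belongs to the Pareto set $P^s(A)$ if no other solution is better in some criterion and no worse in all of them. It belongs to the lexicographic set $L^s(A)$ if no other solution is better at the first criterion in which the two differ. The criteria of [1] are stated in terms of

$$Q^s(t^0,A)=\{t\in T:\ f_k(t,A)=f_k(t^0,A)\text{ for all }k\in N_s\},$$

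$$L_0^s(A)=T,\qquad L_k^s(A)=\operatorname{Arg\,min}\{f_k(t,A): t\in L_{k-1}^s(A)\},$$

$$t^0\vdash_{k,A}t\iff \forall j\in N_n\ \ \big(N_{jk}(t,A)\subseteq N_{jk}(t^0,A)\big).$$

Fix one of the two optimality principles. "Optimal" refers to this principle from now on. Let $\Omega(\varepsilon)$ be the set of matrices whose entries all have absolute value less than $\varepsilon$.

**Definition 1.** A solution $t^0$ that is optimal for $A$ is *stable* if, for some $\varepsilon>0$, it is optimal for $A+A'$ whenever $A'\in\Omega(\varepsilon)$.

Fix $t^0\in T$. Put $I_k=N_s$ for the Pareto principle and $I_k=N_k$ for the lexicographic one. In both cases $k\in I_k$.

**Definition 2.** The *rivals* of $t^0$ in criterion $k$, for a cost matrix $B$, are the elements of

$$R_k(B)=\{t\in T:\ f_r(t,B)\le f_r(t^0,B)\text{ for all }r\in I_k\}.$$

## 3. Properties

Let $B=(b_{ijk})$ be any cost matrix. The first property restates optimality.

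**Property 1.** *The solution $t^0$ is optimal for $B$ if and only if $f_k(t,B)=f_k(t^0,B)$ for all $k\in N_s$ and $t\in R_k(B)$.*

**Proof.** The condition fails exactly when some $t$ is better than $t^0$ in some criterion $k$ and no worse on $I_k$. For $I_k=N_s$ this is the definition of $t^0\notin P^s(B)$. For $I_k=N_k$, such a $t$ is better at the first criterion in which it differs from $t^0$. Conversely, if $t$ is better at that first criterion, take it as $k$. ∎

**Property 2.** *If $t\in R_k(B)$ and $N_{jk}(t,B)\subseteq t^0$ for all $j\in N_n$, then $f_k(t,B)=f_k(t^0,B)$ and $t^0\vdash_{k,B}t$.*

**Proof.** The inclusions give $\min_{i\in t^0}b_{ijk}\le\min_{i\in t}b_{ijk}$ for every $j$. Since $t\in R_k(B)$, the sums over $j$ satisfy the opposite inequality. So equality holds for every $j$. Hence the sums are equal, and every facility of $N_{jk}(t,B)\subseteq t^0$ is also nearest in $t^0$. ∎

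## 4. Necessary and sufficient conditions

Let $E$ be the matrix with $e_{ijk}=1$ for $i\in t^0$ and $e_{ijk}=0$ otherwise. Adding $\alpha E$ puts a surcharge $\alpha$ on all costs of the facilities of $t^0$.

**Theorem.** *Under either principle, the following statements are equivalent for a solution $t^0$ that is optimal for $A$:*

- *(i) $t^0$ is stable;*
- *(ii) $t^0$ is optimal for $A+\alpha E$ for some $\alpha>0$;*
- *(iii) $N_{jk}(t,A)\subseteq t^0$ for all $j\in N_n$, $k\in N_s$ and $t\in R_k(A)$;*
- *(iv) $t^0\vdash_{k,A}t$ for all $k\in N_s$ and $t\in R_k(A)$.*

**Proof.** (i) ⇒ (ii). Take $0<\alpha<\varepsilon$, with $\varepsilon$ from Definition 1.

(ii) ⇒ (iii). Pass from $A$ to $B=A+\alpha E$. Every criterion is a sum of $n$ minima. Each minimum rises by at most $\alpha$, and for $t^0$ each rises by exactly $\alpha$. Hence $R_k(A)\subseteq R_k(B)$.

Let $t\in R_k(A)$. By Property 1, $t$ ties with $t^0$ in criterion $k$ for both $A$ and $B$. So $f_k(t,\cdot)$ rises by $n\alpha$, and each of its minima rises by $\alpha$. A facility in $N_{jk}(t,A)\setminus t^0$ would keep the $j$-th minimum unchanged, so there is no such facility.

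(iii) ⇒ (i). Consider the finitely many strict inequalities of the forms

$$a_{ijk}<a_{i'jk},\qquad f_k(t^0,A)<f_k(t,A)\tag{1}$$

that hold for $A$. By continuity there is $\varepsilon>0$ such that they all hold for every $B=A+A'$ with $A'\in\Omega(\varepsilon)$. Such a perturbation creates no new rival and no new nearest facility. Therefore every $t\in R_k(B)$ lies in $R_k(A)$ and satisfies

$$N_{jk}(t,B)\subseteq N_{jk}(t,A)\subseteq t^0,\qquad j\in N_n.$$

Property 2 gives $f_k(t,B)=f_k(t^0,B)$, so $t^0$ is optimal for $B$ by Property 1.

(iii) ⇔ (iv). The forward implication is Property 2 with $B=A$. The converse holds because $N_{jk}(t^0,A)\subseteq t^0$.

The theorem is proved.

## 5. Corollaries

Writing out the sets $R_k(A)$ in (i) ⇔ (iv) gives the two theorems of [1].

**Corollary 1** [1, Theorem 1]. *Under the Pareto principle, $t^0\in P^s(A)$ is stable if and only if*

$$\forall t\in Q^s(t^0,A)\quad\forall k\in N_s\quad (t^0\vdash_{k,A}t).$$

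**Proof.** A solution that is no worse than a Pareto optimum in all criteria ties with it in all of them. So $R_k(A)=Q^s(t^0,A)$. ∎

**Corollary 2** [1, Theorem 2]. *Under the lexicographic principle, $t^0\in L^s(A)$ is stable if and only if*

$$\forall k\in N_s\quad\forall t\in L_k^s(A)\quad (t^0\vdash_{k,A}t).$$

**Proof.** For each $k$, the optimum $t^0$ minimizes $f_k$ among the solutions that tie with it in the first $k-1$ criteria. By induction on $k$, both $R_k(A)$ and $L_k^s(A)$ therefore consist of the solutions that tie with $t^0$ in the first $k$ criteria. ∎

For integer costs the proof also gives an explicit neighborhood and an explicit surcharge.

**Corollary 3.** *Let $A$ have integer entries, and let $t^0$ be optimal for $A$ under either principle. If $t^0$ is stable, Definition 1 holds with $\varepsilon=1/(2n)$. Moreover, $t^0$ is stable if and only if it is optimal for $A+E/(2n+1)$.*

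**Proof.** A perturbation from $\Omega(1/(2n))$ moves each side of an inequality in (1) by less than $1/2$. Both sides are integers, so the inequality persists, and $\varepsilon=1/(2n)$ works in (iii) ⇒ (i). The second claim follows from the first and from (ii) ⇒ (i). ∎

## 6. Examples

**Example 1** (the data of [1, Example 7]). Let $m=3$, $n=2$, $s=1$, let $T$ consist of $t^1=\{1,2\}$, $t^2=\{1,3\}$, $t^3=\{2,3\}$, and let

$$A=\begin{pmatrix}1&3\\1&4\\2&4\end{pmatrix}.$$

The objective values are $4,4,5$, so the rivals of either optimum are $t^1$ and $t^2$. All their nearest facilities lie in $\{1,2\}$, so $t^1$ is stable by (iii). A surcharge $\alpha>0$ on $t^2$ raises its value to $4+2\alpha$, while the value of $t^1$ is at most $4+\alpha$. So $t^2$ is not stable.

**Example 2.** Let $m=2$, $n=1$, $s=2$ and $T=\{\{1\},\{2\}\}$, with cost vectors $(0,0)$ for facility 1 and $(0,1)$ for facility 2. The solution $t^0=\{1\}$ is optimal under both principles, and the surcharge changes its vector to $(\alpha,\alpha)$. This is Pareto optimal exactly when $\alpha<1$, and it is lexicographically optimal for no $\alpha>0$. Thus $t^0$ is stable under the Pareto principle only. The example also shows that "some $\alpha$" in (ii) cannot be replaced by "every $\alpha$".

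## 7. Conclusions

Both stability criteria of [1] say that no rival of the optimum has a nearest facility outside it. One uniform surcharge proves that this is necessary, and the persistence of finitely many strict inequalities proves that it is sufficient. The optimality principle enters only through the index sets $I_k$. For integer costs, the stability of an optimum is decided by one further optimality check on an explicit matrix.
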